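# Non-adaptive Learning of Inhomogeneous Random Hypergraphs of Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a random $k$-uniform hypergraph from one batch of queries, each of which reports whether a set of vertices contains a hyperedge. Erdős–Rényi hypergraphs are known to be learnable with a number of queries nearly linear in the expected number $\bar m$ of hyperedges. We treat all models with independent hyperedges and arbitrary known probabilities, at every rank $k$. Up to factors polynomial in $k$ and $\log n$, the query complexity of the hardest such model is

$$\bar m\cdot\exp\left(\sqrt{\ln \bar m\cdot\ln\frac{1}{1-\bar m^{-1/k}}}\right).$$

Our algorithm also attains this bound in decoding time. Thus all models can be learned with nearly linearly many queries up to rank $\ln\bar m/\ln\ln\bar m$, and this threshold is sharp. For fixed $k$ and $\bar m=n^{\Omega(1)}$, we show that $O(\bar m\log n)$ queries suffice for every model, whereas designs that ignore the model can need $\Omega(\bar m^k)$.

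## 1 INTRODUCTION

A hyperedge-detection query asks whether a chosen set of vertices contains a hyperedge of a hidden hypergraph. In the motivating applications, vertices are chemicals or genes and a query is an experiment. Experiments are slow, so one would like to run them all at once.

In the worst case this is expensive, even for graphs [AB19]. Li, Fresacher and Scarlett [LFS19] showed that the cost drops to nearly linear for Erdős–Rényi graphs, and Austhof, Reyzin and Tani [ART25] extended this to hypergraphs of fixed rank. Their analyses use randomness mainly to ensure that degrees are small. Real interaction networks have hubs, and hubs are what make the worst case hard. It has therefore been unclear whether random hypergraphs are easy because they are random or because they are homogeneous.

We show that homogeneity is unnecessary. If the hyperedges are independent and their probabilities are known, the probabilities may be arbitrary. We also determine how far this remains true as the rank grows, and what learning costs beyond that point.

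### 1.1 Background and Related Work

**Group Testing with Priors.** The case $k=1$ is group testing. Its version with known, non-identical probabilities was studied by Li, Chan, Huang, Kaced and Jaggi [LCH+14]; see also [AJS19, Section 5.6]. There, any collection of items may be pooled. For $k\ge2$, a query pools all $k$-subsets of a vertex set, so those designs are unavailable.

**Learning Arbitrary Hypergraphs.** Non-adaptively learning a graph with $m$ edges takes $\Omega(\min\{m^2\log n,n^2\})$ queries in the worst case [AB19]. For hypergraphs, the exponent of $m$ grows with the rank [ABM18]. Angluin and Chen [AC06] gave an adaptive algorithm with $O(2^{4k}m\operatorname{poly}(k,\log n))$ queries. It queries subsets of previously discovered hyperedges together with random vertices. Our design borrows this idea of planting, with samples from the model in place of discovered hyperedges.

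**Learning Random Hypergraphs.** For Erdős–Rényi hypergraphs of fixed rank, [ART25] obtain $O(\bar m\log n)$ queries with exhaustive decoding. Assuming $\bar m=o(n^{k/(k-1)})$, they also obtain $O(\bar m\log\bar m\log^2n)$ queries and decoding time, and they ask whether this assumption is needed. Pham and Ta [PT26] achieve $O(\bar m\log n)$ queries with decoding time $\tilde O(\bar m^{2-1/k})$, and leave the dependence on $k$ open. For graphs, Ta [Ta26], improving on [TS25], achieves $O(\bar m\log n)$ for both. The results of [LFS19] extend to graphs of maximum degree $o(\sqrt m)$. We know of no earlier nearly linear bound for general independent-edge models, even when $k=2$.

### 1.2 Our Results

A *model* $q$ assigns a probability $q_h$ to each $k$-subset $h$ of $V=[n]$. The random hypergraph $G(q)$ contains each $h$ independently with probability $q_h$. Throughout, $2\le k<n$, and $\bar m$ is a known number with $\max\{3,\sum_hq_h\}\le\bar m\le\binom nk$. Put

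$$p=\bar m^{-1/k},\qquad a=\ln\frac1{1-p},\qquad \Phi=\sqrt{a\ln\bar m}.$$

Our upper bounds hold for $G(q)$ and for the larger class of *$q$-bounded* random hypergraphs defined in Section 2. Implied constants are absolute unless $k$ is said to be fixed.

In Sections 3 and 4 we prove the main upper bound.

**Theorem 1.** *There is a non-adaptive algorithm that, given $q$, $\bar m$ and $\delta\in(0,1)$, recovers a $q$-bounded hypergraph with probability at least $1-\delta$. It makes*

$$t\le k^2\,\bar m\,\exp\left(\sqrt{a\ln(23\bar m/\delta)}\right)\operatorname{polylog}(\bar mn/\delta)$$

*queries and has decoding time $O(kt)$.*

In Appendix A we prove that the exponential factor is necessary, including the constant in its exponent.

**Theorem 2.** *For all $k\ge2$, $\bar m\ge3$ and $n\ge2k\bar m$, there is a model $q$ with $\sum_hq_h\le\bar m$ for which the following holds. Every non-adaptive algorithm that knows $q$ and recovers $G(q)$ with probability at least $2/3$ makes $\Omega\big(\bar m\,e^{\Phi}/(k\ln\bar m)^{20}\big)$ queries.*

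To compare the two bounds, note that $1-e^{-x}\ge x/(1+x)$ gives

$$e^a\le1+k/\ln\bar m\le1+k.\tag{1}$$

Also $\sqrt{a\ln(23\bar m/\delta)}\le\Phi+\frac12\big(a+\ln(23/\delta)\big)$. Hence, for $n\ge2k\bar m$, the hardest model has query complexity

$$\bar m\,e^{\Phi}\,(k\log n)^{\pm O(1)}.$$

As $\bar m\to\infty$, the exponent behaves as follows.

| Rank | $\Phi$ |
|---|---|
| $k\le\ln\bar m/\ln\ln\bar m$ | $O(1)$ |
| $k\sim c\ln\bar m/\ln\ln\bar m$, with $c>1$ | $(\ln\bar m)^{(1-1/c)/2+o(1)}$ |
| $k=\Theta(\ln\bar m)$ | $\Theta(\sqrt{\ln\bar m})$ |
| $k/\ln\bar m\to\infty$ | $(1+o(1))\sqrt{\ln\bar m\cdot\ln(k/\ln\bar m)}$ |

For $n=\bar m^{O(1)}$, the first two rows show that $\ln\bar m/\ln\ln\bar m$ is a sharp threshold for learning all models with $\bar m\operatorname{polylog}\bar m$ queries. At every rank we have $\Phi\le\gamma\ln\bar m+a/(4\gamma)$, so $\bar m^{1+\gamma}k^{O(1/\gamma)}\operatorname{polylog}n$ queries suffice for any $\gamma\in(0,1)$.

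In Section 5 we use a different design to remove the excess logarithms at small rank.

**Theorem 3.** *Let $G$ be $q$-bounded, and let $N\le\binom nk$ be the number of $k$-sets with $q_h>0$. In each of the following cases, $G$ can be recovered non-adaptively with probability at least $1-\delta$.*

*(a) If $\bar m^{1/k}\ge8\ln(2N/\delta)$, then $\lceil36k\bar m\ln(2N/\delta)\rceil$ queries suffice.*

*(b) If $\bar m^{1/k}\ge8\ln(3\bar m/\delta)$, then $t=O\big(k^2\bar m\log(\bar m/\delta)\,(\log k\log n+\log(\bar m/\delta))\big)$ queries and decoding time $O(kt)$ suffice.*

Suppose that $k$ is fixed, $\bar m=n^{\Omega(1)}$ and $\delta=1/\bar m$. Part (a) gives $O(\bar m\log n)$ queries for every model, which is the order already required by sparse Erdős–Rényi models [ART25]. Part (b) gives $O(\bar m\log\bar m\log n)$ queries and decoding time for every model. In particular, it removes the sparsity assumption of [ART25]. On Erdős–Rényi instances, the schemes of [PT26] and, for $k=2$, [Ta26] use a factor $\log\bar m$ fewer queries than part (b).

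Finally, the queries must depend on the model. The following variant of the usual worst-case lower bound is proved in Appendix A.

**Proposition 4.** *Let $\bar m\ge100$ and $n\ge100\bar m+k$. For a $(k-1)$-set $C$, let $q^C$ give probability $\bar m/(n-k+1)$ to each $k$-set containing $C$, and zero to the others. Suppose that an algorithm recovers $G(q^C)$ with probability at least $2/3$ for every $C$, using non-adaptive queries that do not depend on $C$. Then it makes at least $(\bar m/k)^k/5$ queries.*

## 2 PRELIMINARIES

**Problem Setup.** We identify a hypergraph with its set of hyperedges. A query $S\subseteq V$ is answered $1$ if $h\subseteq S$ for some $h\in G$, and $0$ otherwise. All queries are chosen independently of $G$. Success probabilities are over both $G$ and the queries. Decoding time is measured on a word RAM with constant-time access to the answers and the stored design.

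We write $S-v$ and $S+v$ for deleting and adding a vertex. The random set $V_r$ contains each vertex independently with probability $r$. A set $B$ *isolates* a $k$-set $T$ if $T\subseteq B$ and $B$ contains no member of $G\setminus\{T\}$. Here $T$ need not belong to $G$.

**Bounded Random Hypergraphs.** For a family $F$ of $k$-sets, let $q^F=\prod_{h\in F}q_h$. A random hypergraph $G$ is *$q$-bounded* if

$$\Pr[F\subseteq G]\le q^F\quad\text{for every }F.$$

This is a weighted form of the spread condition of [FKNP21]. It holds for $G(q)$ and for negatively associated hyperedges with marginals $q$. It is preserved if $q$ is overestimated, or if hyperedges are deleted by an adversary who does not see the queries.

We use two consequences of the definition.

**Lemma 5.** *Let $G$ be $q$-bounded, and let $x_h\in[0,\eta]$ be weights that vanish on a family $F$. Then*

$$\mathbb E\Big[\mathbf 1\{F\subseteq G\}\exp\Big(\frac1\eta\sum_{h\in G}x_h\Big)\Big]\le q^F\exp\Big(\frac2\eta\sum_hq_hx_h\Big).$$

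*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the exponential on the left is at most $\prod_{h\notin F}(1+2\cdot\mathbf 1\{h\in G\}x_h/\eta)$. Expand this product and apply $q$-boundedness to each term. The result is at most $q^F\prod_h(1+2q_hx_h/\eta)$. ∎

**Lemma 6.** *For each $k$-set $T$, let $\mathcal P_T$ be a property of $G\setminus\{T\}$ that fails with probability at most $\varepsilon$ for every $q$-bounded $G$. Then, with probability at least $1-\bar m\varepsilon$, a $q$-bounded $G$ satisfies $\mathcal P_T$ for all $T\in G$.*

*Proof.* Fix $T$ with $\Pr[T\in G]>0$. With probability $\Pr[T\in G]/q_T$, draw $G'$ from the law of $G\setminus\{T\}$ given $T\in G$. Otherwise let $G'=\emptyset$. For nonempty $F\not\ni T$,

$$\Pr[F\subseteq G']=\Pr[F\cup\{T\}\subseteq G]/q_T\le q^F,$$

so $G'$ is $q$-bounded. Hence $\Pr[T\in G\text{ and }\mathcal P_T\text{ fails}]\le q_T\varepsilon$. Sum over $T$. ∎

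## 3 TYPICAL INSTANCES

Bounds on degrees cannot describe the typical instances of an arbitrary model. We instead grow a random set around a hyperedge, and measure how much model weight it collects before it contains a second hyperedge.

Fix a $k$-set $T$. Each vertex outside $T$ *arrives* at an independent exponential time of mean one. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over these times only. For a $k$-set $h\ne T$, let $\sigma_h$ be the last arrival time in $h\setminus T$. Define

$$M(z)=\sum_{h\ne T}q_h\mathbf 1\{\sigma_h\le z\},\qquad \tau_F=\min_{h\in F\setminus\{T\}}\sigma_h,$$

with $\min\emptyset=\infty$. The *score* of $T$ is

$$Y_T(G)=\mathbf P(\tau_G>a)+\mathbf E\,M(\tau_G).$$

A vertex arrives by time $a$ with probability exactly $p$. Section 4 shows that a single distribution on vertex sets isolates every $T$ with probability at least $Y_T(G)/O(k\bar m\log n)$.

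**Definition 7.** For $\varepsilon\in(0,1)$, put

$$\Lambda=2+\ln\frac1\varepsilon,\qquad J=\lceil(2+a\Lambda)^2\rceil,\qquad y=\sqrt{a\Lambda}+4.$$

A hypergraph $G$ is *$\varepsilon$-typical* if $Y_T(G)\ge e^{-y}/(4\Lambda J^3)$ for every $T\in G$.

**Lemma 8.** *A $q$-bounded hypergraph is $\varepsilon$-typical with probability at least $1-\bar m\varepsilon$.*

The idea is as follows. Let $e^{-\varphi}$ be the probability that the growing set has avoided $G$ so far. If the score is below $e^{-y}$, the surviving sets carry weight at most about $e^{\varphi-y}$. Each new hyperedge that obstructs many of them is then an event of probability at most about $e^{-(y-\varphi)}$. On the other hand, $L$ obstructing hyperedges increase $\varphi$ at rate at most $L$. So reaching $\varphi=y$ by time $a$ has probability at most about $\exp(-\int_0^a(\varphi')^2)\le\exp(-y^2/a)$. The proof carries this out in $J$ discrete steps.

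*Proof.* By Lemma 6, it suffices to fix $T$ and show that the bound on $Y_T(G)$ fails with probability at most $\varepsilon$. Remove $T$ from $G$. All $k$-sets $h$ below differ from $T$. Let $\eta=1/(2\Lambda J)$ and $z_j=ja/J$.

**Exploring $G$.** We construct events $A_j$ about the arrival times, and families $F_j\subseteq G$. Let $A_0$ be the sure event and $F_{-1}=\emptyset$. In step $j=0,1,\dots$, define

$$\varphi_j=-\ln\mathbf P(A_j),\qquad\lambda_j=\frac\eta J\,e^{\varphi_j-y},\qquad\rho_j=\inf\{z:M(z)>\lambda_j\},$$

$$x_{j,h}=\mathbf P\big(\sigma_h<\min\{\rho_j,z_{j+1}\}\mid A_j\big),\qquad D_j=\{h\notin F_{j-1}:x_{j,h}\ge\eta\}.$$

Reveal $H_j=G\cap D_j$, and put $F_j=F_{j-1}\cup H_j$. Then define

$$R_j=A_j\cap\{\rho_j\le z_{j+1},\ \tau_{F_j}\ge\rho_j\},\qquad A_{j+1}=A_j\cap\{\rho_j>z_{j+1},\ \tau_{F_j}>z_{j+1}\}.$$

Stop after step $j$ if any of the following holds:

1. $\mathbf P(R_j\mid A_j)\ge1/J$;
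2. $j=J-1$;
3. $\varphi_{j+1}>y-1$.

Thus $\varphi_j\le y-1$ in every executed step. The event $A_j$ depends only on arrivals up to time $z_j$. The sets $h$ with $\sigma_h<\rho_j$ always have total weight at most $\lambda_j$, so

$$\sum_hq_hx_{j,h}\le\lambda_j,\qquad\sum_{h\in D_j}q_h\le\frac{\lambda_j}\eta=\frac{e^{\varphi_j-y}}J.\tag{2}$$

**Bounding what is revealed.** Let $s$ be the last executed step, and set

$$W=\sum_{j\le s}|H_j|(y-\varphi_j),\qquad X=\sum_{h\in G\setminus F_s}x_{s,h}.$$

The possible transcripts $(H_0,\dots,H_s)$ are the leaves of a tree of depth at most $J$. Both $D_j$ and $\varphi_j$ are determined by $H_0,\dots,H_{j-1}$. At every internal node, (2) gives

$$\sum_{H\subseteq D_j}q^He^{|H|(y-\varphi_j)}\le\exp\Big(e^{y-\varphi_j}\sum_{h\in D_j}q_h\Big)\le e^{1/J}.$$

Hence the sum of $q^{F_s}e^W$ over all leaves is at most $e$.

A given leaf can occur only if $F_s\subseteq G$. When it occurs, $X$ is the sum of $x_{s,h}$ over $h\in G\setminus(F_{s-1}\cup D_s)$. The weights $x_{s,h}$ outside $F_{s-1}\cup D_s$ are determined by the leaf and are smaller than $\eta$. Applying Lemma 5 to each leaf, with $2\lambda_s/\eta\le2/J\le1$, we obtain $\mathbb E\,e^{W+X/\eta}\le e^2$.

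By Markov's inequality, $W+X/\eta\le\Lambda$ with probability at least $1-\varepsilon$. Fix any $G$ for which this holds. Each revealed hyperedge contributes at least $1$ to $W$, so

$$|F_s|\le W\le\Lambda,\qquad X\le\eta\Lambda=\frac1{2J}.\tag{3}$$

**Surviving one step.** We claim that in every executed step in which condition 1 fails,

$$\mathbf P(A_{j+1}\mid A_j)\ge1-\frac{2+a|F_j|}J\ge\frac12.\tag{4}$$

The second inequality holds because $(2+a|F_j|)/J\le J^{-1/2}\le1/2$. We prove the first by induction on $j$, starting from the inclusion

$$A_j\setminus A_{j+1}\subseteq R_j\cup\{\tau_{F_j}\le z_{j+1}\}.$$

Let $h\in F_j$. If $j=0$ or $h\in F_{j-1}$, then $\mathbf P(\sigma_h\le z_j\mid A_j)=0$. Otherwise $h$ belongs to $G$ but was not revealed by step $j-1$, so $x_{j-1,h}<\eta$. Since $\rho_{j-1}>z_j$ on $A_j$, the induction hypothesis gives

$$\mathbf P(\sigma_h\le z_j\mid A_j)\le\frac{x_{j-1,h}}{\mathbf P(A_j\mid A_{j-1})}\le2\eta.$$

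Now condition on any history up to time $z_j$ in which $\sigma_h>z_j$. Some vertex of $h\setminus T$ is still missing, and it arrives by $z_{j+1}$ with probability at most $a/J$. A union bound therefore gives

$$1-\mathbf P(A_{j+1}\mid A_j)\le\frac1J+|F_j|\Big(2\eta+\frac aJ\Big).$$

As $2\eta|F_j|\le1/J$, this proves (4).

**Surviving all steps.** Suppose that condition 1 never holds. Let $d_j=\varphi_{j+1}-\varphi_j\ge0$. For $0\le w\le1/2$ we have $-\ln(1-w)\le w+w^2$, so (4) yields

$$d_j\le\frac{a|F_j|+3}J.$$

Also $\varphi_{s+1}\le\varphi_s+\ln2\le y$. Exchanging the order of summation and applying Cauchy–Schwarz, with $x_+=\max\{x,0\}$, gives

$$\Lambda\ge W\ge\sum_{j\le s}|H_j|(\varphi_{s+1}-\varphi_j)=\sum_{j\le s}|F_j|d_j\ge\frac Ja\sum_{j\le s}\Big(d_j-\frac3J\Big)_+^2\ge\frac{(\varphi_{s+1}-3)_+^2}a.$$

Thus $\varphi_{s+1}\le\sqrt{a\Lambda}+3=y-1$. Condition 3 does not hold, and so $s=J-1$.

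**Bounding the score.** Suppose first that condition 1 holds at step $s$. Given $A_s$, the probability that some $h\in G\setminus F_s$ has $\sigma_h<\min\{\rho_s,z_{s+1}\}$ is at most $X\le1/(2J)$. So, with conditional probability at least $1/(2J)$, the event $R_s$ occurs and $\tau_G\ge\rho_s$. In that case $M(\tau_G)\ge M(\rho_s)>\lambda_s$. Hence

$$\mathbf E\,M(\tau_G)\ge\frac{e^{-\varphi_s}\lambda_s}{2J}=\frac{e^{-y}}{4\Lambda J^3}.$$

Otherwise $s=J-1$. On $A_J$ we have $\tau_{F_s}>a$ and $\rho_s>a$. By (3) and (4),

$$\mathbf P(\tau_G>a)\ge e^{-\varphi_s}\Big(\frac12-X\Big)\ge\frac{e^{-y}}4.$$

In both cases the score is as large as required. ∎

## 4 THE `PLANTED-BUNDLES` ALGORITHM

The algorithm follows the `GROTESQUE` framework of [CJBJ17], as adapted in [LFS19, ART25]. It samples vertex sets, called bundles, and tries to read one hyperedge from each. The new ingredient is the distribution of the bundles.

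> **Algorithm 1: `PLANTED-BUNDLES`**
>
> **Input:** A model $q$, a number $b$ of bundles, and a hyperedge-detection oracle.
>
> **Output:** A hypergraph $\hat G$.
>
> 1. Draw $b$ independent bundles (Section 4.1).
> 2. Submit the location and verification queries of all bundles in one batch (Section 4.2).
> 3. For each bundle, compute at most one candidate $k$-set from its location queries.
> 4. Return the set of candidates that pass verification.

### 4.1 Planted Bundles

Let $\pi$ be the measure with density $1/r$ on $[1/n,1]$ and an additional atom of mass $3$ at $1/n$. Its total mass is $3+\ln n$.

With probability $1/2$, the bundle is $B=V_p$. Otherwise:

1. Draw a $k$-set $h$ with probability $q_h/\bar m$. With any leftover probability, return $B=\emptyset$.
2. Draw $v\in h$ uniformly, and draw $r$ from $\pi/(3+\ln n)$.
3. Return $B=(h\cup V_r)-v$.

The algorithm uses the model only through the samples $h$.

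**Lemma 9.** *For every hypergraph $G$ and every $k$-set $T$,*

$$\Pr[B\text{ isolates }T]\ge\frac{Y_T(G)}{2k\bar m(3+\ln n)}.$$

*Proof.* The set $V_p$ isolates $T$ with probability $p^k\,\mathbf P(\tau_G>a)=\mathbf P(\tau_G>a)/\bar m$. This accounts for the first term of the score.

For the second term, fix $h\ne T$ and let $i=|h\setminus T|=|T\setminus h|$. For $v\in h\setminus T$, let $f_v(r)$ be the probability that $(T\cup h\cup V_r)-v$ isolates $T$. Then

$$\Pr[(h\cup V_r)-v\text{ isolates }T]=r^if_v(r).\tag{5}$$

Reparametrize time by $r=1-e^{-z}$, so that arrival times are uniform on $[0,1]$. We have $\sigma_h\le\tau_G$ exactly when $T$, together with the vertices arriving strictly before $\sigma_h$, isolates $T$. Conditioning on the last vertex $v$ of $h\setminus T$ and on its arrival time gives

$$\mathbf P(\sigma_h\le\tau_G)=\sum_{v\in h\setminus T}\int_0^1r^{i-1}f_v(r)\,dr.$$

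The function $f_v$ is non-increasing, and $f_v(1/n)\ge(1-1/n)^{n-1}f_v(0)\ge f_v(0)/3$. The integral over $[0,1/n]$ is therefore at most $3n^{-i}f_v(1/n)$. It follows that

$$\mathbf P(\sigma_h\le\tau_G)\le\sum_{v\in h\setminus T}\int r^if_v(r)\,d\pi(r).$$

Multiply by $q_h/(2k\bar m(3+\ln n))$ and sum over $h\ne T$. By (5), the right side is at most the probability that $B$ is of the planted kind and isolates $T$. On the left, $\sum_{h\ne T}q_h\mathbf P(\sigma_h\le\tau_G)=\mathbf E\,M(\tau_G)$. ∎

### 4.2 Location and Verification Tests

Suppose that $B$ contains exactly one hyperedge $T$. Then $B\setminus Q$ is answered $0$ exactly when $Q$ meets $T$. This is the equivalence with group testing found in [ART25]. We combine it with binary labels, as in `SAFFRON` [LCPR19]. All sets $Q$ below are independent copies of $V_{1/(k+1)}$.

**Location.** Give the vertices distinct labels of $\lceil\log_2n\rceil$ bits, and draw $\lceil e(k+1)\ln(2k)\rceil$ sets $Q$. For each $Q$, each position $i$ and each bit $c$, query

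$$B\setminus\{v\in Q:\text{the }i\text{th bit of }v\text{ is }c\}.$$

Say that $Q$ *spells* a vertex $v$ if, at every position, the bit of $v$ is the only value of $c$ answered $0$. If exactly $k$ distinct vertices are spelled, they form the candidate $T'$.

**Verification.** Draw $\lceil e(k+1)\ln(3b/\delta)\rceil$ further sets $Q$, and query each $B\setminus Q$. Accept $T'$ if every answer equals $\mathbf 1\{Q\cap T'=\emptyset\}$.

**Lemma 10.** *Let $G$ be $q$-bounded. Consider any bundle distribution such that, with probability at least $1-\delta/3$ over $G$, each $T\in G$ is isolated with probability at least $\beta$. With this distribution and $b=\lceil(2/\beta)\ln(3\bar m/\delta)\rceil$, Algorithm 1 returns $G$ with probability at least $1-\delta$. It makes $t=O\big(bk(\log k\log n+\log(b/\delta))\big)$ queries and has decoding time $O(kt)$.*

*Proof.* A set $Q$ contains one specified vertex and avoids up to $k$ other specified vertices with probability at least $1/(e(k+1))$.

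Suppose that $B$ isolates $T\in G$. Then $Q$ spells $v$ exactly when $Q\cap T=\{v\}$. Each vertex of $T$ is missed with probability at most $1/(2k)$, so $T'=T$ with probability at least $1/2$. In that case verification accepts. For a hypergraph satisfying the hypothesis, a given hyperedge is therefore missing from the output with probability at most $e^{-b\beta/2}\le\delta/(3\bar m)$. Since $\mathbb E|G|\le\bar m$, this contributes at most $\delta/3$ to the error.

Now suppose that a bundle $B$ produces a candidate $T'\notin G$. If $B$ contains no hyperedge, any verification set avoiding $T'$ causes rejection. If $B$ contains a hyperedge $h$, choose $u\in T'\setminus h$. Any verification set that contains $u$ and avoids $h$ causes rejection. In either case, $T'$ is accepted with probability at most $\delta/(3b)$. A union bound over the bundles completes the error estimate.

The query count follows from the construction. Each location answer is read once, and each verification answer needs $k$ membership checks. ∎

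### 4.3 Proof of Theorem 1

Take $\varepsilon=\delta/(3\bar m)$, so that $\Lambda\le\ln(23\bar m/\delta)$. By Lemma 8, $G$ is $\varepsilon$-typical with probability at least $1-\delta/3$. By Lemma 9, the hypothesis of Lemma 10 then holds with

$$1/\beta=8k\bar m(3+\ln n)\,\Lambda J^3\,e^{\sqrt{a\Lambda}+4}.$$

By (1), $a\le\ln n$. Hence $\Lambda$, $J$ and $\log(b/\delta)$ are polylogarithmic in $\bar mn/\delta$, and Lemma 10 gives the stated bounds. ∎

## 5 OPTIMAL QUERY COMPLEXITY AT SMALL RANK

The planted design loses logarithmic factors, in part because it tries every density $r$. We avoid this by shrinking $V$ one vertex at a time while tracking its weight. For $|S|\ge k$, define

$$\mu(S)=\sum_{h\subseteq S}\Big(8q_h+\bar m\Big/\binom nk\Big).$$

Call $S$ *light* if $|S|=k$ or $\mu(S)\le1$, and *heavy* otherwise. The set $V$ is heavy. A vertex $v$ of a heavy set $S$ is *critical* if $S-v$ is light. Put

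$$w(S)=\begin{cases}1&\text{if }S\text{ is light},\\2k\mu(S)-(k-1)&\text{if }S\text{ is heavy}.\end{cases}$$

> **Algorithm 2: `SHRINK`$(S)$**
>
> 1. If $S$ is light, return $S$.
> 2. If $S$ has at least $k$ critical vertices, let $U$ be the first $k$ of them. Return each of the $k+1$ light sets $U$ and $S-v$, for $v\in U$, with probability $1/w(S)$.
> 3. Otherwise, choose $v\in S$ with probability $\dfrac{w(S-v)}{(|S|-k)\,w(S)}$ and return `SHRINK`$(S-v)$.
>
> In steps 2 and 3, return $\emptyset$ with any leftover probability.

**Lemma 11.** *The probabilities in each of steps 2 and 3 sum to at most one.*

*Proof.* A heavy set has $w(S)>k+1$, which settles step 2. In step 3, let $s=|S|$, and let $c\le k-1$ be the number of critical vertices. Double counting gives $\sum_{v\in S}\mu(S-v)=(s-k)\mu(S)$. Therefore

$$\sum_{v\in S}w(S-v)\le2k(s-k)\mu(S)-(k-1)(s-c)+c\le(s-k)\,w(S),$$

where the last inequality is equivalent to $c\le k-1$. ∎

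**Lemma 12.** *Let $G$ be $q$-bounded and fix a $k$-set $T$. With probability at least $1-e^{-1/(8p)}$ over $G$, the output of `SHRINK`$(V)$ isolates $T$ with probability at least $1/(36k\bar m)$.*

*Proof.* Consider a guided version of `SHRINK`, defined for $S\supseteq T$. In step 3, it deletes a uniformly random vertex of $S\setminus T$. In step 2, it returns $U$ if $U=T$, and otherwise returns $S-v$ for the first $v\in U\setminus T$. Its output is always a light set containing $T$.

By induction on $|S|$, `SHRINK`$(S)$ returns any given set with at least $1/w(S)$ times the probability that the guided version does. Let $B_T$ be the guided output from $V$. Since $w(V)\le18k\bar m$, it suffices to show that $B_T$ isolates $T$ with probability at least $1/2$.

For $h\ne T$, let $x_h=\Pr[h\subseteq B_T]$, and put $x_T=0$. Since $B_T$ is light,

$$\sum_hq_hx_h\le1/8.$$

We next bound each $x_h$. Let $s_0$ be the largest size of a light set. Then $\binom{s_0}k/\binom nk\le1/\bar m$. This follows from the definition of $\mu$ if $s_0>k$, and from $\bar m\le\binom nk$ if $s_0=k$. The ratio of binomial coefficients is at least $\big((s_0-k+1)/(n-k+1)\big)^k$, so

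$$s_0-k+1\le p(n-k+1).$$

Generate the guided deletions from a uniformly random ordering of $V\setminus T$. The last heavy set visited has a critical vertex, so its size is at most $s_0+1$. Hence $B_T\setminus T$ lies among the last $s_0-k+1$ vertices of the ordering. Every $h\ne T$ has a vertex outside $T$, and thus

$$x_h\le\frac{s_0-k+1}{n-k}\le2p.$$

Lemma 5, with $F=\emptyset$ and $\eta=2p$, and Markov's inequality give

$$\Pr\Big[\sum_{h\in G}x_h>\frac12\Big]\le\exp\Big(\frac{1/4-1/2}{2p}\Big)=e^{-1/(8p)}.$$

Outside this event, a union bound shows that $B_T$ isolates $T$ with probability at least $1/2$. ∎

*Proof of Theorem 3.* For (a), query independent outputs of `SHRINK`$(V)$. Decode with `COMP`: return every $k$-set with $q_h>0$ that lies in no query answered $0$. No hyperedge is discarded. With probability at least $1-\delta/2$, the conclusion of Lemma 12 holds for all $N$ candidates. Each candidate outside $G$ then survives $t$ queries with probability at most $\exp(-t/(36k\bar m))\le\delta/(2N)$. A union bound proves (a).

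For (b), use `SHRINK`$(V)$ as the bundle distribution. We have $e^{-1/(8p)}\le\delta/(3\bar m)$, so Lemmas 6 and 12 verify the hypothesis of Lemma 10 with $\beta=1/(36k\bar m)$. ∎

## 6 OPEN PROBLEMS

Theorems 1 and 2 concern the hardest model with given parameters. It would be interesting to characterize the complexity of each individual model at large rank, and to determine the optimal polynomial dependence on $k$. For fixed $k$, we do not know whether every model admits $O(\bar m\log n)$ queries and nearly linear decoding time simultaneously.

## A PROOFS OF THE LOWER BOUNDS

Both proofs use two standard observations.

**Coupling.** Let $G_0$ and $G_1$ be jointly distributed hypergraphs, each within total variation distance $1/20$ of $G(q)$, with $\Pr[G_0=G_1]\le1/100$. Take an algorithm with success probability at least $2/3$, and run it on both with the same randomness. With probability at least $1/3-1/10-1/100>1/5$, the two hypergraphs differ and both are recovered. In that case some query *separates* them, meaning that it receives different answers. So the expected number of separating queries is at least $1/5$.

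**Size-biasing.** Let $X$ be a sum of independent, identically distributed indicators determined by $G(q)$. Choose one of them uniformly and condition it to equal $1$. The resulting law has density $X/\mathbb EX$ with respect to the law of $G(q)$. Their total variation distance is therefore

$$\tfrac12\,\mathbb E\,\big|X/\mathbb EX-1\big|\le\frac1{2\sqrt{\mathbb EX}}.\tag{6}$$

### A.1 Proof of Theorem 2

Isolated vertices do not affect answers, so it suffices to construct a model on at most $2k\bar m$ vertices. Write $\ell=\ln\bar m>1$.

If $\Phi\le20\ln(k\ell)$, take $\lfloor2\bar m\rfloor$ disjoint $k$-sets, each with probability $1/2$. An algorithm with $t$ queries succeeds with probability at most $2^{t-\lfloor2\bar m\rfloor}$. Thus $t\ge\bar m\ge\bar me^\Phi/(k\ell)^{20}$.

Assume from now on that $\Phi>20\ln(k\ell)$. The model will be a union of many sunflowers, each of small total weight. A few of them receive many hyperedges, and the learner does not know which.

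**Parameters.** By (1), $a\le2\ln k\le\Phi/10$. Since $\Phi^2=a\ell$, we get $\Phi\le\ell/10$, and in particular $\ell>130$. Also $a\ge1/\ell$, so $p=1-e^{-a}\ge1/(2\ell)$. Hence

$$\bar m\le(2\ell)^k,\qquad\ell/k\le\ln(2\ell)\le\Phi/20.$$

Set

$$K=e^\Phi,\quad L=\lfloor\ell/\Phi\rfloor,\quad Z=\lfloor\bar mK/L\rfloor,\quad n=k\lceil2\ell\rceil^6,\quad r=Z^{-1/(k-1)}.$$

These satisfy

$$10\le L\le\min\{\ell,k/20\},\qquad K^L\le\bar m,\qquad\frac{\bar mK}{2L}\le Z\le\bar m^{1.1},\qquad n\le2k\bar m.$$

**The model.** We choose $Z$ sets of size $k-1$, called *cores*, with two properties:

1. Any two cores share fewer than $k-2$ vertices.
2. Every set of at most $rn$ vertices contains at most $2n$ cores.

Independent uniform choices have both properties with positive probability. The first fails with probability at most

$$Z^2k(k/n)^{k-2}\le k(2\ell)^{2.2k-6(k-2)}<1/2.$$

For the second, let $c(S)$ be the number of cores in $S$. If $|S|\le rn$, then $c(S)$ is binomial with mean at most one, so $\mathbb E\,2^{c(S)}\le e$. By Markov's inequality and a union bound, the second property fails with probability at most $2^n\cdot e\cdot4^{-n}<1/2$.

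Fix such cores and let $n'=n-k+1$. For each core $C$ and each $v\notin C$, give $C+v$ probability $\alpha=L/(Kn')$. These $k$-sets are distinct by property 1. Give all other $k$-sets probability zero. The expected number of hyperedges is $ZL/K\le\bar m$. Call $v$ a *petal* of $C$ if $C+v$ is present.

**Two nearly identical instances.** Choose a uniform core $C$, and uniform distinct vertices $v_1,\dots,v_L$ outside it. In $G_0$, the petals of $C$ are exactly $v_1,\dots,v_{L-1}$. The petals of the other cores are drawn from the model. Let $G_1=G_0\cup\{C+v_L\}$.

For $i\in\{L-1,L\}$, the probability that a given core has exactly $i$ petals in $G(q)$ is

$$\binom{n'}i\alpha^i(1-\alpha)^{n'-i}\ge\Big(\frac{n'\alpha}i\Big)^i(1-n'\alpha)\ge\frac1{2K^i}\ge\frac1{2\bar m}.$$

The number of such cores thus has mean at least $K/(4L)>100$. The laws of $G_0$ and $G_1$ are obtained by size-biasing with respect to these two counts. By (6), each is within distance $1/20$ of $G(q)$.

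**One query rarely separates them.** Fix a query $S$. To separate $G_0$ from $G_1$, it must contain $C+v_L$, avoid $v_1,\dots,v_{L-1}$, and contain no hyperedge of another core.

If $|S|\le rn$, this has probability at most

$$\frac{c(S)}Z\le\frac{4nL}{\bar mK}=O\Big(\frac{k\ell^7}{\bar mK}\Big).\tag{7}$$

Now let $|S|>rn$. We may assume that $c=c(S)\ge1$. Put $u=(|S|-k+1)/n'$. Each core inside $S$ has $un'$ potential hyperedges inside $S$. The probability of separation is therefore at most

$$\frac cZ\cdot u\cdot\Big(\frac{n-|S|}{n-k}\Big)^{L-1}\exp\Big(-\frac{(c-1)uL}K\Big).$$

Since $uL/K\le1$ and $xe^{-x}\le1/e$, we have $cu\exp(-(c-1)uL/K)\le K/L$. Since $n-k\ge kL$, we have $(n/(n-k))^{L-1}\le e$. So the probability is at most

$$\frac{eK}{LZ}(1-r)^{L-1}\le\frac{2e}{\bar m}(1-r)^{L-1}.\tag{8}$$

Let $\kappa=(1+\Phi/\ell)\,k/(k-1)$. Then $r\ge(\bar mK)^{-1/(k-1)}=p^\kappa$, so Bernoulli's inequality gives $1-r\le\kappa(1-p)=\kappa e^{-a}$. Moreover,

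$$\kappa^L\le\exp\Big(\frac{L\Phi}\ell+\frac L{k-1}\Big)\le e^2,\qquad a(L-1)\ge\frac{a\ell}\Phi-2a=\Phi-2a.$$

By (1), it follows that $(1-r)^{L-1}\le e^2(1+k)^2/K$.

Combining this with (7) and (8), every query separates the two instances with probability $O(k^2\ell^7/(\bar mK))$. By the coupling observation, the algorithm makes $\Omega(\bar me^\Phi/(k^2\ell^7))$ queries. ∎

### A.2 Proof of Proposition 4

Let $\alpha=\bar m/(n-k+1)\le1/100$. For a fixed $C$, draw $G_0$ from $G(q^C)$, and let $G_1=G_0\cup\{C+v\}$ for a uniform $v\notin C$. The law of $G_1$ is size-biased by the number of hyperedges. By (6), it is within distance $1/20$ of $G(q^C)$. Also $\Pr[G_0=G_1]=\alpha$. Hence, for every $C$, the expected number of separating queries is at least $1/5$.

Now average over a uniform $C$, so that $C+v$ is a uniform $k$-set. A query of size $s\ge k$ separates the two instances with probability at most

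$$\Big(\frac sn\Big)^k(1-\alpha)^{s-k}\le e^k\Big(\frac sn\Big)^ke^{-\bar ms/n}\le\Big(\frac k{\bar m}\Big)^k.$$

Smaller queries never separate them. Thus at least $(\bar m/k)^k/5$ queries are needed. ∎
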